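\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{note}{Note}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\begin{document}

\title{Many sites and few years: the minimax rate in autoregressive models for random sums of positive variables with feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the semi-parametric autoregression of Debaly, Marchand and Montoro Girona when $K$ independent sites, each with its own effect, are followed for a fixed number $T\ge2$ of years, and only the sum of about $n$ positive measurements is recorded for each site and year. The covariates may react to past outcomes and to the site effect. The distribution of the measurements is unspecified and may change across sites and years. For a known softplus, logistic or probit link, under boundedness, moment and rank conditions, we prove that the minimax rate for the regression coefficients, as $K,n\to\infty$, is
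\[
(Kn)^{-1/2}+n^{-T/2}.
\]
Centred Gaussian inference at the usual rate is possible if and only if $K=o(n^{T-1})$. Thus each additional year multiplies the admissible number of sites by $n$. The rate is attained by an explicit estimating equation built from divided differences. For the lower bound, we construct two models with bounded, conditionally independent measurements whose coefficients differ by a multiple of $n^{-T/2}$ and whose data have exactly the same distribution. This obstruction is caused by aggregation: if conditionally independent measurements with bounded moments are kept individually, two years suffice for any number of sites polynomial in $n$.
\end{abstract}

\section{Introduction}

An ecological survey has three dimensions: the number $K$ of sites, the number $T$ of years, and the number $n$ of individuals measured at each visit. Debaly, Marchand and Montoro Girona (2022) proposed a model for such data and used it to relate the growth of white spruce to climate and insect defoliation. The mean growth at a site is a softplus function of a site effect, past growth and covariates. No distribution is specified for individual growth, and estimation uses only the yearly sums and sample sizes. Their asymptotic theory keeps $K$ fixed. Their application has more sites than years, and they leave the case of diverging $K$ open.

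The difficulty is that each new site brings a new parameter (Neyman and Scott, 1948). For linear and exponential mean functions, this parameter can be removed exactly, even when the covariates react to past outcomes (Anderson and Hsiao, 1981; Arellano and Bond, 1991; Chamberlain, 1992; Wooldridge, 1997). For other links, the usual remedy is to let $T$ grow and correct the bias, e.g., Hahn and Kuersteiner (2011). Recent corrections reach arbitrary order; see Bonhomme, Jochmans and Weidner (2024), Bonhomme, Jochmans, Newey and Weidner (2026) and Beyhum et al.\ (2026).

Much less is known for fixed $T$. Bonhomme, Dano and Graham (2023) showed that feedback prevents point identification in binary choice models, and found numerically that the identified set shrinks quickly with $T$. The same authors (2025) characterized the moment conditions that remain exactly valid in likelihood models with feedback. Large numbers of measurements per unit have been exploited in linear panels of cohort means (Deaton, 1985) and, without feedback, in nonlinear functional relationships (Wolter and Fuller, 1982). To our knowledge, the best attainable precision in a short nonlinear panel of sums has not been determined.

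In this paper, we determine it for every fixed $T\ge2$. Under the conditions stated below, which allow feedback and leave the individual distribution free, the minimax rate is $(Kn)^{-1/2}+n^{-T/2}$. The second term is a failure of identification and does not decrease when sites are added. It shows that no bias correction based on the sums can go beyond order $T$ in the sampling error $n^{-1/2}$. We give a correction that reaches this order. No stationarity or mixing condition is needed.

The paper is organized as follows. Section 2 defines the model and states the limit on identification. Section 3 presents the estimator, its asymptotic properties and the minimax theorem. Section 4 applies these results to scenario projections and to survey design. All auxiliary lemmas and proofs are in Section 5.

\section{Model and identification results}

The $K$ sites are independent and identically distributed, and we omit the site index when possible. Each site carries a filtration $(\F_t)_{0\le t\le T}$. Its unobserved effect $\omega$ and its initial values are $\F_0$-measurable. The sample size $n_t\ge1$ and the covariates $X_t\in\R^m$ are $\F_{t-1}$-measurable. In year $t$ we record the $\F_t$-measurable sum
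\begin{equation}\label{sum}
Y_t=\sum_{l=1}^{n_t}\zeta_{l,t},\qquad \zeta_{l,t}>0.
\end{equation}
Put $\bar Y_t=Y_t/n_t$ and $Z_t=(\bar Y_{t-1},\dots,\bar Y_{t-p},X_t^\top)^\top$. The model is
\begin{equation}\label{mean}
\E(\zeta_{l,t}\mid\F_{t-1})=\phi_\delta(\omega+\gamma^\top Z_t),
\qquad \gamma=(\alpha_1,\dots,\alpha_p,\beta^\top)^\top .
\end{equation}
The leading example is the softplus function $\phi_\delta(x)=\log(1+\delta+e^x)$. The data of a site are $Z_1$ and $(n_t,X_t,Y_t)_{t\le T}$. The parameter is $\theta=(\delta,\gamma)$, or $\theta=\gamma$ when $\delta$ is known, and $\theta_0$ is its true value. We write
\[
e_t=\bar Y_t-\E(\bar Y_t\mid\F_{t-1}).
\]
Throughout, $T\ge2$ is fixed and $R$ is a known constant.

\begin{itemize}
\item[(A.1)] The function $\phi_\delta(x)$ is positive and infinitely differentiable in $(\delta,x)$, and $\phi_\delta'>0$. The parameter set $\Theta$ is compact and convex, and contains the ball of radius $1/R$ about $\theta_0$.
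\item[(A.2)] $|\omega|$, $|Z_1|$ and $|X_t|$ are at most $R$, and $\E(|e_t|^{T\vee4}\mid\F_{t-1})\le R\,n^{-(T\vee4)/2}$.
\end{itemize}

\begin{note}[Unity variables]
By Rosenthal's inequality, the moment bound in (A.2) holds when $n_t\ge n$ and the $\zeta_{l,t}$ are conditionally i.i.d.\ with bounded central moments of order $T\vee4$. Weak dependence between individuals is also allowed. A common yearly shock whose variance does not decrease with $n$ is excluded.
\end{note}

\begin{note}[Feedback]
The covariates may depend in any way on $\omega$ and on past growth. Defoliation, for example, may respond to the quality of a stand and to its recent vigour. The dispersion of the unity variables may depend on the same quantities.
\end{note}

The lower bounds need one condition on the link.
\begin{itemize}
\item[(L)] The function $\phi_\delta''/\phi_\delta'$ is strictly monotone.
\end{itemize}
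For the softplus function this ratio is $(1+\delta)/(1+\delta+e^x)$. Condition (L) also holds for the logistic and probit links. The ratio is constant exactly for the affine and exponential links, where the site effect can be differenced out.

Theorem 1 concerns a covariate that first changes after year $\tau$. The main case is $\tau=1$.

\begin{theo}
Fix $\delta$ and $\gamma$, and suppose that the link satisfies (A.1) and (L). Fix $1\le\tau<T$, a real $\omega^*$, an initial state $z$ with covariate part $x$, and a vector $\bar x$ with $\beta^\top(\bar x-x)\ne0$. There are constants $c,C,\kappa_0>0$ with the following property. For all large $n$, all $\kappa\in(0,\kappa_0]$ and all $\beta'$ with
\[
|\beta'-\beta|\le c\,n^{-(T-\tau+1)/2},
\]
there are two models \eqref{sum}--\eqref{mean}, with parameters $(\delta,\alpha,\beta)$ and $(\delta,\alpha,\beta')$, whose data have the same distribution. In both models:
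\begin{itemize}
\item[(i)] $n_t=n$, and the unity variables are conditionally i.i.d., take values in $[c,C]$, lie within distance $1$ of their conditional mean, and have conditional variance at least $c$;
\item[(ii)] $Z_1=z$ and $|\omega-\omega^*|\le Cn^{-1/2}$;
\item[(iii)] $X_t\in\{x,\bar x\}$, $X_1=\dots=X_\tau=x$ and $\mathbb P(X_{\tau+1}=\bar x)=\kappa$.
\end{itemize}
\end{theo}

Property (iii) matters because $\kappa$ need not decrease with $n$. The failure of identification is therefore not due to a lack of variation in the covariate.

\section{Estimation and asymptotic properties}

We first make two harmless truncations. Let $\bar e=\max_t|e_t|$. By (A.2) and induction on $t$, there is a known constant $B$ such that $\bar Y_t\le B$ for all $t$ whenever $\bar e\le1$. Put
\[
\chi_t=\one\{\bar Y_j\le B\text{ for all }1\le j<t\}.
\]
When $\chi_t=1$, the index in \eqref{mean} lies in a known interval $[-B',B']$. Let $\psi_\delta(y)$ be smooth in $(\delta,y)$, bounded together with each of its derivatives, and such that $\psi_\delta(\phi_\delta(x))=x$ for $|x|\le B'+1$. For a candidate value $\theta$, define
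\[
\lambda_t(w)=\phi_\delta(w+\gamma^\top Z_t),\qquad
a_t=a_t(\theta)=\psi_\delta(\bar Y_t)-\gamma^\top Z_t .
\]
Thus $a_t$ is the value of the site effect suggested by year $t$ alone.

Fix $1\le\tau<T$. For $s\le\tau$, let $W_s$ be an observed $\F_{s-1}$-measurable vector of the same dimension as $\theta$. Set
\[
M(\theta)=\E\sum_{s=1}^{\tau}\chi_{s+1}W_s\{a_s(\theta)-a_{s+1}(\theta)\}.
\]
\begin{itemize}
\item[(A.3)] $|W_s|\le R$, and $|M(\theta)-M(\theta_0)|\ge|\theta-\theta_0|/R$ for $\theta\in\Theta$.
\item[(A.4)] $\E(e_t^2\mid\F_{t-1})\ge1/(Rn)$.
\end{itemize}
When $\delta$ is known, $M$ is affine. Then (A.3) is the usual rank condition of linear dynamic panels, imposed on $\E\sum_s\chi_{s+1}W_s(Z_{s+1}-Z_s)^\top$.

The difference $a_s-a_{s+1}$ is biased because the link is curved. We correct it with all the later years. Define successive divided differences by
\begin{equation}\label{dd}
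D_{s,s}(w)=\frac{\bar Y_s-\lambda_s(w)}{\lambda_s'(w)},\qquad
D_{s,t}(w)=\frac{D_{s,t-1}(w)-D_{s,t-1}(a_s)}{\lambda_t(w)-\lambda_t(a_s)}\quad(t>s),
\end{equation}
extended by continuity at $w=a_s$. The corrected difference is
\begin{equation}\label{g}
g_s(\theta)=\sum_{t=s}^T\chi_t\,\pi_{s,t}\,D_{s,t}(a_s),\qquad
\pi_{s,t}=\prod_{j=s+1}^t\{\bar Y_j-\lambda_j(a_s)\},
\end{equation}
with $\pi_{s,s}=1$. Put $G(\theta)=\sum_{s\le\tau}W_sg_s(\theta)$.

Let $\hat M$ and $\hat G$ be the sample analogues of $M$ and $\E G$ over the $K$ sites. Let $\tilde\theta$ minimize $|\hat M|$ on $\Theta$. Our estimator is
\[
\hat\theta=\operatorname*{argmin}_{\theta\in\Theta,\ |\theta-\tilde\theta|\le n^{-1/4}}|\hat G(\theta)|.
\]
Its covariance matrix is estimated by
\[
\hat\Sigma=K^{-1}\hat J^{-1}\hat V\hat J^{-\top},\qquad
\hat J=\nabla\hat G(\hat\theta),\qquad
\hat V=K^{-1}\sum_{k=1}^KG_k(\hat\theta)G_k(\hat\theta)^\top .
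\]

\begin{note}[Form of the correction]
Take $T=3$ and $s=1$, and suppose that the truncations are inactive. Write $d_t=\{\bar Y_t-\lambda_t(a_1)\}/\lambda_t'(a_1)$ and $k_t=\lambda_t''(a_1)/\lambda_t'(a_1)$. Then
\[
g_1=-d_2+\tfrac12(k_1+k_2)\,d_2d_3.
\]
In general, \eqref{g} is a Newton interpolation series in which each year supplies one factor. Products of residuals are a familiar device for removing higher-order bias (Robins et al., 2008). Here the factors are taken in chronological order, so that each coefficient is known before its last factor is observed. This is what permits feedback.
\end{note}

\begin{theo}
Let $K,n\to\infty$ along any sequence of models satisfying (A.1)--(A.3), with $\phi$, $\Theta$ and $R$ fixed. Then
\[
\hat\theta-\theta_0=O_{\mathbb P}\big((Kn)^{-1/2}+n^{-(T-\tau+1)/2}\big).
\]
If (A.4) also holds and $K=o(n^{T-\tau})$, then $\hat\Sigma^{-1/2}(\hat\theta-\theta_0)$ converges in distribution to $\mathcal N(0,I)$, and $Kn\hat\Sigma$ and its inverse are bounded in probability.
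\end{theo}

The next theorem is our main result.

\begin{theo}
Suppose that $\delta$ is known, that (L) holds and that $m\ge1$. Take $\tau=1$ and $W_1=Z_1$. Let $\mathcal P_n$ be the class of models satisfying (A.1)--(A.4), where $\Theta$ has nonempty interior and $R$ is sufficiently large. Put
\[
\rho_{K,n}=(Kn)^{-1/2}+n^{-T/2}
\]
and let $K,n\to\infty$.
\begin{itemize}
\item[(i)] We have $\hat\theta-\theta_0=O_{\mathbb P}(\rho_{K,n})$ uniformly over $\mathcal P_n$. Conversely, for some $c>0$,
\[
\liminf\ \inf_{\check\theta}\ \sup_{\mathbb P\in\mathcal P_n}\mathbb P\big(|\check\theta-\theta_0|\ge c\rho_{K,n}\big)\ge\tfrac14,
\]
where the infimum is over all estimators.
\item[(ii)] There is an estimator for which $\sqrt{Kn}(\check\theta-\theta_0)$ is tight, with only centred Gaussian limit points, along every sequence of models in $\mathcal P_n$, if and only if $K=o(n^{T-1})$.
\end{itemize}
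Both impossibility statements remain true if $n_t=n$ and the unity variables are required to be bounded and conditionally i.i.d.
\end{theo}

\section{Application}

\subsection{Projecting growth under a scenario}

Suppose that the first-year covariates were shifted by a fixed vector $v$, representing for instance a warmer summer. The mean growth at a site would be $F(\omega)$, where
\[
F(w)=\phi_\delta(w+\gamma^\top Z_1+\beta^\top v)
\]
is evaluated at $\theta_0$. Let $g^F(\theta)$ be given by \eqref{dd}--\eqref{g} with $s=1$, starting from $D_{1,1}=F$.

\begin{cor}
Under (A.1)--(A.3) with $\tau=1$, as $K,n\to\infty$,
\[
\frac1K\sum_{k=1}^Kg_k^F(\hat\theta)-\frac1K\sum_{k=1}^KF_k(\omega_k)=O_{\mathbb P}(\rho_{K,n}).
\]
If $v\ne0$, the two models of Theorem 1 with $\tau=1$ can be chosen so that their values of $\E F(\omega)$ differ by at least $cn^{-T/2}$.
\end{cor}

In particular, when $K=o(n^T)$, the population mean $\E F(\omega)$ is estimated as well, to first order, as by averaging the true values over the sampled sites.

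\subsection{The value of individual measurements}

Debaly et al.\ (2022) point out that their estimator does not need the individual measurements. With many sites, discarding them has a cost.

\begin{cor}
Suppose that $\delta$ is known and that (A.1)--(A.3) hold with $T=2$. Suppose that $n_t\ge n$ and that the unity variables are conditionally i.i.d.\ with bounded central moments of every order. Fix $j\ge1$. If the second-year sample is recorded as $j$ subtotals of nearly equal size, there is an estimator with error
\[
O_{\mathbb P}\big((Kn)^{-1/2}+n^{-(j+1)/2}\big)\qquad\text{as }K,n\to\infty.
\]
\end{cor}

Under these conditions, two years of individual records give the rate $(Kn)^{-1/2}$ whenever $K$ is bounded by a power of $n$. By Theorem 3, no fixed number of yearly sums has this property.

\section{Proofs of the main results}

Throughout this section, $\sigma=n^{-1/2}$ and $n$ is large. The letters $c$ and $C$ denote positive constants that do not depend on $K$ or $n$.

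We begin with Theorem 1. The two models will have slightly different conditional distributions of the site effect given the observed past. In each year, feedback hides the resulting difference of means, and the dispersion of the unity variables hides the rest. The first operation multiplies the discrepancy by $C/\sigma$, and the second by $C$.

For $v\in[0,1]$, let $Q_v$ give mass $v/2$ to each of $\pm1$ and mass $1-v$ to $0$. We write $\epsilon_y$ for the unit mass at $y$. The first lemma exchanges a spread of means for a change of variances. It is a discrete analogue of Tychonoff's (1935) series for the heat equation.

\begin{lem}
Let $D=\lfloor\sqrt n\rfloor$. There are real functions $\nu_0,\nu_1$ on $[0,1]$, each with integral one and bounded by an absolute constant, such that
\[
\tfrac12(\epsilon_D+\epsilon_{-D})*\int_0^1Q_v^{*n}\,\nu_1(v)\,dv=\int_0^1Q_v^{*n}\,\nu_0(v)\,dv .
\]
\end{lem}

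\paragraph{Proof of Lemma 1}
The characteristic function of $Q_v$ at $\xi$ is $1-vw$, where $w=1-\cos\xi$. Let $P(w)=\sum_{i\le D}P_iw^i$ be either the constant $1$ or the polynomial that represents $\cos D\xi$. In the second case, the derivatives of the Chebyshev polynomial at $1$ give
\[
|P_i|=\frac1{i!}\prod_{k=0}^{i-1}\frac{D^2-k^2}{2k+1}.
\]
Hence $P_0=1$ and $|P_i|\le n^i/(i!)^2$ in both cases.

Multiply $w^i$ by $\{(1-vw)+vw\}^{D-i}$ and expand. This gives
\[
P(w)(1-vw)^{n-D}=\sum_{j=0}^DA_j(v)\,w^j(1-vw)^{n-j},\qquad
A_j(v)=\sum_{i+l=j}P_i\binom{D-i}{l}v^l.
\]
Moreover, $w^j(1-vw)^{n-j}=(-\partial_v)^j(1-vw)^n/(n)_j$, where $(n)_j=n!/(n-j)!\ge(n/2)^j$ for $j\le D$.

Let $\varpi$ be a smooth probability density on $\R$, supported in $[0,1]$, with $\|\varpi^{(k)}\|_\infty\le C^{k+1}(k!)^{3/2}$. The standard Gevrey function proportional to $\exp\{-v^{-2}(1-v)^{-2}\}$ has this property. Integration by parts yields
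\begin{equation}\label{rep}
P(w)\int(1-vw)^{n-D}\varpi(v)\,dv=\int(1-vw)^n\nu_P(v)\,dv,\qquad
\nu_P=\sum_{j=0}^D\frac{(A_j\varpi)^{(j)}}{(n)_j}.
\end{equation}
For $l\le D$ we have $\binom Dl\le D^l/l!\le n^l/(l!)^2$. Therefore $|A_j(v)|\le(8n)^j/(j!)^2$ for complex $|v|\le2$. Cauchy's estimates and Leibniz's rule give
\[
\|\nu_P\|_\infty\le\sum_{j\ge0}C^{j+1}(j!)^{-1/2}<\infty.
\]
Setting $w=0$ in \eqref{rep} shows that $\int\nu_P=1$. Let $\nu_1$ correspond to $P=1$ and $\nu_0$ to $P=\cos D\xi$. Comparing the two instances of \eqref{rep} proves the lemma. $\square$

\medskip
Put $\Lambda_{y,h}=\frac12(\epsilon_{y-h}+\epsilon_{y+h})-\epsilon_y$. The next lemma is a constructive form of the duality behind Whitney's inequality for second differences.

\begin{lem}
Let $r$ be a bounded function on a compact interval, with $\int r=\int y\,r(y)\,dy=0$. Then
\[
r(y)\,dy=\int\Lambda_{y,h}\,H(dy,dh)
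\]
for a signed measure $H$ on the pairs $(y,h)$ with $h\ge0$ and $y\pm h$ in the interval. The images of $|H|$ under the maps $y$, $y-h$ and $y+h$ have densities at most $C\|r\|_\infty$, where $C$ is absolute.
\end{lem}

\paragraph{Proof of Lemma 2}
By scaling, the interval is $[0,1]$. For $y\in[0,1]$, put $y'=3/4-y/2$ and $y''=(y+y')/2=3/8+y/4$. Then
\[
\epsilon_y=2\Lambda_{y'',|y-y''|}+2\epsilon_{y''}-\epsilon_{y'}.
\]
Integrate against $r$. The first term has the required form, because $y'$ and $y''$ are nonconstant affine functions of $y$. The other two give a function $r_1$ supported in $[1/4,3/4]$, with $\|r_1\|_\infty\le10\|r\|_\infty$ and with zero mass and first moment.

Fix $a\in[0,1/4]$. For $y\in[a,a+3/4]$, let $E(y)$ be the nearer endpoint and put $S(y)=2y-E(y)$. The map $S$ preserves Lebesgue measure on this interval. Iterating the identity $\epsilon_y=\frac12\epsilon_{E(y)}+\frac12\epsilon_{S(y)}-\Lambda_{y,|y-E(y)|}$ gives
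\[
\epsilon_y=\sum_{i\ge0}2^{-i-1}\epsilon_{E(S^iy)}-\sum_{i\ge0}2^{-i}\Lambda_{S^iy,\,|S^iy-E(S^iy)|}.
\]
Integrate against $r_1$. The first sum becomes a measure on two points with zero mass and first moment, so it vanishes. The $i$th term of the second sum involves the points $S^iy$, $S^{i+1}y$ and an endpoint. Under $|r_1(y)|\,dy$, the first two have densities at most $\|r_1\|_\infty$. Averaging uniformly over $a$ gives the endpoint a density at most $C\|r_1\|_\infty$. The weights $2^{-i}$ are summable. $\square$

\medskip
We now fix the data of Theorem 1 and write $\phi=\phi_\delta$. Suppose that $|\omega-\omega^*|\le1$, $|\beta'-\beta|\le1$, $X_t\in\{x,\bar x\}$ and $\bar e\le1$. All indices then lie in a fixed compact interval. Let $\mathcal I$ be this interval enlarged by $1$ on each side. For an absolute constant $A\ge6$ chosen below, put
\[
b_0=A^{-1}\min\{1,\tfrac12\min_{\mathcal I}\phi\},\qquad \ell=b_0/\max_{\mathcal I}\phi'.
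\]
Each unity variable will be its mean plus a noise of one of two kinds. With $U$ uniform on $[-1,1]$ and $V\sim Q_v$ independent of $U$:
\begin{itemize}
\item a \emph{narrow} noise is $b_0U+bV$, where $0\le b\le b_0$ and $0\le v\le1$;
\item the \emph{wide} noise is $Ab_0U$.
\end{itemize}
The noise law is selected first, and then $n$ independent copies are drawn. This ensures property (i) of Theorem 1.

Let $f$ be the density of the average of $n$ copies of a narrow noise, and $f^*$ the corresponding density for the wide noise. If $A$ is large enough, then
\begin{equation}\label{dom}
f(y)\le Cf^*(y')\qquad\text{whenever }|y-y'|\le b_0\sigma,
\end{equation}
uniformly in $(b,v)$.

To see this, let $u_n$ be the density of $U_1+\dots+U_n$. It is symmetric and unimodal, with $u_n(0)\le C\sigma$. Hoeffding's inequality then gives $u_n(z)\le C\sigma e^{-cz^2/n}$. A second use of that inequality gives a bound of the same form for the density of $\sum_l(U_l+bV_l/b_0)$, which vanishes outside $[-2n,2n]$.

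For a lower bound at $|z|\le n/2$, tilt $U$ exponentially to have mean $z/n$. The tilting parameter is $O(|z|/n)$. The tilted sum has a log-concave density with mean $z$ and variance at most $n$. Its value at its mean is at least $e^{-1}$ times its supremum (Fradelizi, 1997), and so is at least $c\sigma$. Hence $u_n(z)\ge c\sigma e^{-Cz^2/n}$. If $|z|\le2n$ and $|z'-z|\le\sqrt n$, it follows that
\[
A^{-1}u_n(z'/A)\ge c_A\,\sigma e^{-2Cz^2/(A^2n)}.
\]
For large $A$, comparison with the upper bound proves \eqref{dom}.

In the next two lemmas, densities are not normalized. The two models are numbered $0$ and $1$.

\begin{lem}
Let $I$ be an interval of length at most $\ell\sigma$, and let $\mu(u)=\phi(u+L)$ with $I+L\subset\mathcal I$. Let $r$ be supported in $I$, with
\[
\int r=\int\mu r=0,\qquad\|r\|_\infty\le c
\]
for a sufficiently small $c$. Give $u$ the density $\one_I$ in model $0$ and $\one_I+r$ in model $1$, and let the unity variables have mean $\mu(u)$. One can select their noise law at random, given $u$, so that the joint densities $p_0,p_1$ of $(u,\bar Y)$ satisfy
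\[
(p_0,p_1)(\cdot,y)=N(y)\,(\one_I,\one_I+r_y)+(f_y,f_y)
\]
for almost every $y$. Here $f_y\ge0$, $N\ge0$, $\int N\ge c$, and $r_y$ is supported in $I$, with
\[
\int r_y=0,\qquad\|r_y\|_\infty\le C\|r\|_\infty.
\]
\end{lem}

\paragraph{Proof of Lemma 3}
The interval $\mu(I)$ has length at most $b_0\sigma$. Apply Lemma 2 to the image of $r(u)\,du$ under $\mu$. For each pair $(y,h)$, put $b=nh/D\le b_0$. Attach narrow noises with this value of $b$ to the three points of $\Lambda_{y,h}$. Give $v$ the signed density $\nu_1$ at the two outer points, and $\nu_0$ at the centre. Since $n(y\pm h)=ny\pm bD$, Lemma 1 shows that the resulting signed law of the sum is zero.

Integrate with respect to $H$ and return to the variable $u$. We obtain a signed measure $\Gamma^+-\Gamma^-$ on pairs consisting of $u$ and a narrow noise law. It induces the zero measure for $\bar Y$. The positive measures $\Gamma^\pm$ have $u$-densities $r^\pm$ with
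\[
r^+-r^-=r,\qquad r^\pm\le C\|r\|_\infty\le\tfrac12.
\]
Use $\Gamma^-$ in model $0$ and $\Gamma^+$ in model $1$. In both models, give the wide noise to the remaining density $\one_I-r^-$.

Put $N(y)=\frac12\inf_{u\in I}f^*(y-\mu(u))$. Then $p_0(\cdot,y)\ge N(y)\one_I$, and $\int(p_1-p_0)(u,y)\,du=0$ for almost every $y$. By \eqref{dom},
\[
\int N\ge c,\qquad |p_1-p_0|(u,y)\le C\|r\|_\infty N(y).
\]
Take $f_y=p_0(\cdot,y)-N(y)\one_I$ and $r_y=(p_1-p_0)(\cdot,y)/N(y)$, with $r_y=0$ when $N(y)=0$. $\square$

\medskip
After year $t$, the \emph{level} of a site is $u=\omega+\beta^\top X_t$ in model $0$ and $u=\omega+\beta'^\top X_t$ in model $1$. Fix an observed history up to year $t$. We call a pair of nonnegative level densities \emph{matchable} if the two models can be continued to year $T$ so that their future observations have the same unnormalized law. The continuations must use covariates in $\{x,\bar x\}$ and the noises above.

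A pair $(f,f)$ is matchable: keep the covariate constant and use the wide noise in both models. We call this \emph{freezing} the pair. Sums and nonnegative multiples of matchable pairs are matchable, because each model can first select a component at random given the level. All choices below are explicit and measurable in the history. The auxiliary uniform variables used for these selections are included in $\F_0$.

Put $\eta=|\beta'-\beta|$. The next lemma uses the linear independence of $1$, $\phi$ and a translate of $\phi$. Bonhomme, Dano and Graham (2023) identified this property as the cause of non-identification under feedback. Here we need a quantitative version on intervals of length $\sigma$.

\begin{lem}
There are $c_1,\dots,c_T>0$ with the following property. After year $t$, let $I$ be an interval of levels compatible with $|\omega-\omega^*|\le1$, of length between $3^{-t}\ell\sigma$ and $\ell\sigma$. Let $r$ be supported in $I$, with $\int r=0$ and
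\[
\varepsilon:=\|r\|_\infty+\eta/\sigma\le c_t\,\sigma^{T-t}.
\]
Then $(\one_I,\one_I+r)$ is matchable. If $t<T$, the continuation can be chosen to switch the covariate in year $t+1$ on at least one ninth of the mass.
\end{lem}

\paragraph{Proof of Lemma 4}
We use backward induction on $t$. For $t=T$, take $c_T=1$. Only equality of the two masses is required.

Let $t<T$, and let $L=\sum_j\alpha_j\bar Y_{t+1-j}$. A switch of the covariate increases the level by an amount $\Delta_i$ in model $i$. Both $|\Delta_i|$ are bounded away from zero, and $s=\Delta_1-\Delta_0$ satisfies $|s|\le C\eta$.

Let $I'$ be the middle third of $I$. Choose a trapezoidal function $q$, with $0\le q\le1/3$, that equals $1/3$ on $I'$, is supported in the middle two thirds of $I$, and has Lipschitz constant at most $C/\sigma$. We switch the covariate on the subdensity
\[
q(u)\ \text{ in model }0,\qquad (q+\nu)(u+s)\ \text{ in model }1,
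\]
where $\nu$ is supported in $I'$ and will be chosen below. The differences between the new level densities of the two models are
\[
\nu(\cdot-\Delta_0)\ \text{ after a switch},\qquad
r_0-\nu(\cdot+s)\ \text{ without a switch},
\]
where $r_0=r+q-q(\cdot+s)$. For small $c_t$, the function $r_0$ is supported in $I$. It has integral zero and is bounded by $C\varepsilon$.

We want both differences to be orthogonal to $1$ and to $\phi(\cdot+L)$. This amounts to
\begin{gather}
\int\nu=0,\qquad\int\nu(u)\,\phi(u+\Delta_0+L)\,du=0,\label{c1}\\
\int\nu(u)\,\phi(u-s+L)\,du=\int r_0(u)\,\phi(u+L)\,du.\label{c2}
\end{gather}
Since $\int r_0=0$, the right side of \eqref{c2} is $O(\varepsilon\sigma^2)$.

Change variables to $y=\phi(u+\Delta_0+L)$. Let $P_2$ be the Legendre polynomial of degree two, rescaled to the image of $I'$. Take
\[
\nu(u)\,du=a\,P_2(y)\,dy\quad\text{on }I',
\]
for a real number $a$. Then \eqref{c1} holds. The left side of \eqref{c2} is $a\int P_2\Phi$, where $\Phi(y)=\phi(\phi^{-1}(y)-\Delta_1)$. At $y=\phi(w)$,
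\[
\Phi''(y)=\frac{\phi'(w-\Delta_1)}{\phi'(w)^2}
\left\{\frac{\phi''}{\phi'}(w-\Delta_1)-\frac{\phi''}{\phi'}(w)\right\}.
\]
By (L) and compactness, $\Phi''$ has constant sign and $|\Phi''|\ge c$. On $[-1,1]$, two integrations by parts give $\int P_2\Phi=\frac18\int(1-y^2)^2\Phi''$. After rescaling, we obtain $|\int P_2\Phi|\ge c\sigma^3$. Hence \eqref{c2} has a solution with
\[
\|\nu\|_\infty\le C\varepsilon/\sigma\le Cc_t .
\]
For small $c_t$, the switched and unswitched densities are nonnegative in both models.

In each of the two branches, the pair of level densities is now a pair $(f,f)$ plus $\frac13(\one_{I''},\one_{I''}+\tilde r)$. Here $I''$ is $I'+\Delta_0$ after a switch and $I$ otherwise. The function $\tilde r$ is supported in $I''$, is orthogonal to $1$ and $\phi(\cdot+L)$, and is bounded by $C\varepsilon/\sigma$. Freeze the first pair, and apply Lemma 3 to the second.

At almost every history after year $t+1$, what remains is a pair that can be frozen, plus a multiple of $(\one_{I''},\one_{I''}+r_y)$ with $\int r_y=0$ and
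\[
\|r_y\|_\infty+\eta/\sigma\le C\varepsilon/\sigma\le Cc_t\,\sigma^{T-t-1}.
\]
The induction hypothesis applies once $Cc_t\le c_{t+1}$. The switched fraction is $\int q/|I|\ge1/9$. $\square$

\paragraph{Proof of Theorem 1}
In both models, let the initial level be uniform on the interval $I$ of length $\ell\sigma$ centred at $\omega^*+\beta^\top x$. This gives (ii). Keep the covariate equal to $x$ during the first $\tau$ years, and apply Lemma 3 with $r=0$ in each of them.

After year $\tau$, the pair of level densities at each history is a multiple of $(\one_I,\one_I)$ plus a pair $(f,f)$. The first components carry total probability at least $c^\tau$. If $\eta\le c_\tau\sigma^{T-\tau+1}$, Lemma 4 applies to them and switches at least one ninth of their mass. Apply it to the fraction of these components that makes the probability of a switch equal to $\kappa$, and freeze everything else. The data have the same law in the two models, and (i) and (iii) hold by construction. $\square$

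\medskip
We turn to the estimator. Exactly valid moment functions under feedback are sums of martingale differences given the site effect (Bonhomme, Dano and Graham, 2025). The function $g_s$ has this form up to an explicit remainder.

\begin{lem}
Under (A.1)--(A.2), for $s<T$ and $\theta\in\Theta$,
\begin{gather}
\big|\E\{g_s(\theta_0)\mid\F_{s-1}\}\big|\le C\,\E(\bar e^{\,T-s+1}\mid\F_{s-1}),\label{bias}\\
|g_s(\theta_0)|\le C\bar e,\qquad |\nabla g_s(\theta)|\le C(1+\bar e),\label{size}\\
\big|\nabla g_s(\theta)-\chi_{s+1}\nabla(a_s-a_{s+1})(\theta_0)\big|\le C(\bar e+|\theta-\theta_0|).\label{grad}
\end{gather}
Moreover, with $\tilde e_t=\chi_te_t/\lambda_t'(\omega)$ evaluated at $\theta_0$,
\begin{equation}\label{lin}
|g_s(\theta_0)-(\tilde e_s-\tilde e_{s+1})|\le C\bar e^{\,2}.
\end{equation}
\end{lem}

\paragraph{Proof of Lemma 5}
All left sides vanish when $\chi_s=0$, so suppose that $\chi_s=1$. Write $a=a_s$, $D_t=D_{s,t}$ and $\pi_t=\pi_{s,t}$. Let $T^*$ be the last $t$ with $\chi_t=1$. The formula
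\[
D_t(w)=\frac{\int_0^1D_{t-1}'(a+v(w-a))\,dv}{\int_0^1\lambda_t'(a+v(w-a))\,dv}
\]
shows that $D_t$ is a smooth function of $w$, $\theta$, $\bar Y_s$ and $Z_s,\dots,Z_t$. For $s<t\le T^*$ and bounded $w$, these arguments lie in a fixed compact set. The only argument of $g_s$ that can be unbounded is $\bar Y_{T^*}$. It enters affinely, apart from its appearance in the bounded function $\psi_\delta$ when $T^*=s$. This proves the second bound in \eqref{size}.

Now take $\theta=\theta_0$. We have $|a-\omega|\le C\min(\bar e,1)$. The factors $\bar Y_t-\lambda_t(a)$ are at most $C\bar e$ in absolute value for $t\le T^*$, and are also bounded for $t<T^*$. By \eqref{dd},
\[
D_{t-1}(\omega)-D_{t-1}(a)=D_t(\omega)\{\bar Y_t-\lambda_t(a)-e_t\}.
\]
Multiply by $\pi_{t-1}$ and sum over $s<t\le T^*$. The terms $\pi_tD_t(\omega)$ telescope, and we obtain
\begin{equation}\label{tel}
g_s(\theta_0)=D_s(\omega)+\sum_{t=s+1}^T\chi_t\,\pi_{t-1}D_t(\omega)\,e_t
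+\pi_{T^*}\{D_{T^*}(a)-D_{T^*}(\omega)\}.
\end{equation}
Here $D_s(\omega)=\tilde e_s$, and the coefficient of each $e_t$ is bounded and $\F_{t-1}$-measurable. The first two terms therefore have conditional mean zero given $\F_{s-1}$.

The last term is bounded both by $C\bar e$ and by $C\bar e^{\,T^*-s+1}$. If $T^*<T$, then $\bar e>1$ by the choice of $B$. In all cases this term is thus at most $C\bar e^{\,T-s+1}$. This proves \eqref{bias} and the first bound in \eqref{size}.

Suppose next that $\bar e+|\theta-\theta_0|$ is below a small constant. Then $T^*=T$ and $\bar Y_t=\lambda_t(a_t)$ for every $t$. Consequently,
\[
D_s(a)=0,\qquad D_{s+1}(a)=-1/\lambda_{s+1}'(a).
\]
Taylor's formula shows that $g_s-(a_s-a_{s+1})$ is a sum of products $(a_i-a_s)(a_j-a_s)$ whose coefficients, and their gradients in $\theta$, are bounded. We also have
\[
|a_t(\theta)-\omega|\le C(\bar e+|\theta-\theta_0|),\qquad
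a_t(\theta_0)=\omega+\tilde e_t+O(\bar e^{\,2}).
\]
These relations give \eqref{grad} and \eqref{lin} in this region. Outside it, they follow from \eqref{size}. $\square$

\paragraph{Proof of Theorem 2}
The summands of $\nabla\hat M$ are bounded and uniformly Lipschitz in $\theta$. Hence $\sup_\Theta|\nabla\hat M-\nabla M|=o_{\mathbb P}(1)$. By (A.3) and convexity of $\Theta$, with probability tending to one,
\[
|\hat M(\theta)-\hat M(\theta_0)|\ge|\theta-\theta_0|/(2R)\quad\text{for all }\theta\in\Theta.
\]
Each summand of $\hat M(\theta_0)$ is at most $C\bar e$ in norm. Therefore $\tilde\theta-\theta_0=O_{\mathbb P}(\sigma)$.

Let $J=\nabla M(\theta_0)$. By (A.3), $\|J^{-1}\|\le R$. By \eqref{grad}, $\nabla\hat G=J+o_{\mathbb P}(1)$ uniformly on the ball of radius $2n^{-1/4}$ about $\theta_0$. By \eqref{bias}, \eqref{size} and (A.2),
\begin{equation}\label{mom}
|\E G(\theta_0)|\le C\sigma^{T-\tau+1},\qquad \E|G(\theta_0)|^4\le C\sigma^4.
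\end{equation}
Thus $\hat G(\theta_0)=O_{\mathbb P}(\sigma K^{-1/2}+\sigma^{T-\tau+1})$.

With probability tending to one, $\theta\mapsto\theta-J^{-1}\hat G(\theta)$ is a contraction of this ball into itself. Its fixed point is the only zero of $\hat G$ there. It is within $O_{\mathbb P}(\sigma)$ of $\tilde\theta$, so it equals $\hat\theta$. It follows that
\begin{equation}\label{exp}
\hat\theta-\theta_0=-\{J+o_{\mathbb P}(1)\}^{-1}\hat G(\theta_0),
\end{equation}
which proves the rate.

Assume now (A.4) and $K=o(n^{T-\tau})$. Put $V=n\operatorname{Var}G(\theta_0)$ and $W_0=W_{\tau+1}=0$. By \eqref{lin}, $G(\theta_0)$ differs by $O(\sigma^2)$ in $L^2$ from the martingale sum
\[
\sum_{t=1}^{\tau+1}(W_t-W_{t-1})\tilde e_t .
\]
Since $\mathbb P(\chi_T=0)\to0$, (A.4) gives, for every unit vector $u$,
\[
u^\top Vu\ge c\sum_t\E\{u^\top(W_t-W_{t-1})\}^2-o(1)\ge c\sum_s\E(u^\top W_s)^2-o(1).
\]
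The last sum is bounded away from zero, because $1/R\le|J^\top u|\le C\sum_s\E|u^\top W_s|$. So $V$ and $V^{-1}$ are bounded. By passing to subsequences, we may assume that $V$ and $J$ converge.

By \eqref{mom}, $\sqrt{Kn}\,\E G(\theta_0)\to0$ and Lyapunov's condition holds. Hence $\sqrt{Kn}\,\hat G(\theta_0)$ is asymptotically $\mathcal N(0,V)$. Finally, $\hat\theta-\theta_0=o_{\mathbb P}(\sigma)$, so \eqref{size} and \eqref{mom} give $n\hat V-V=o_{\mathbb P}(1)$. Together with $\hat J-J=o_{\mathbb P}(1)$ and \eqref{exp}, this completes the proof. $\square$

\paragraph{Proof of Theorem 3}
The positive statements follow from Theorem 2, since it holds along every sequence of models.

For the negative statements, fix $\gamma$ in the interior of $\Theta$ with $\beta\ne0$. To a configuration $(\omega^*,z,\bar x)$ of Theorem 1, associate the vector
\[
\Delta=\big(\phi(\omega^*+\gamma^\top z)-z_1,\ z_1-z_2,\ \dots,\ z_{p-1}-z_p,\ (\bar x-x)^\top\big)^\top.
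\]
When $p=0$, only the last block is present. Both $z$ and $\Delta$ are submersions from the set of configurations to $\R^d$, where $d=p+m$. We can therefore choose $d$ configurations, each with $\beta^\top(\bar x-x)\ne0$, such that both $(z^i)_{i\le d}$ and $(\Delta^i)_{i\le d}$ are bases.

Apply Theorem 1 to each configuration, with $\tau=1$ and with the same $\kappa$ and $\beta'$. Mix the resulting models with equal weights. The two mixtures have the same data distribution. In both, $\chi_t=1$ for all $t$, and
\[
\E\{Z_1(Z_2-Z_1)^\top\}=\Big(\frac1d\sum_{i=1}^dz^i\Delta^{i\top}\Big)\operatorname{diag}(I_p,\kappa I_m)+O(\sigma).
\]
The leading matrix is invertible, so both mixtures belong to $\mathcal P_n$ when $R$ is large. Take $|\beta'-\beta|=cn^{-T/2}$. Under one of the two mixtures, any estimator has error at least $cn^{-T/2}/2$ with probability at least $1/2$.

For the term $(Kn)^{-1/2}$, use the same configurations with $\omega=\omega^*$ and $X_t=\bar x$ for $t\ge2$. Let the noise be $b_0$ times a variable with density $\cos^2(\pi u/2)$ on $[-1,1]$. These models also belong to $\mathcal P_n$. This location family has finite Fisher information. Hence the conditional Hellinger affinity for one measurement, under $\beta$ and $\beta'$, is at least $1-C|\beta'-\beta|^2$. By successive conditioning, the affinity for all $KTn$ measurements is at least $1-CKn|\beta'-\beta|^2$. If $|\beta'-\beta|=c(Kn)^{-1/2}$ with $c$ small, the total variation distance is at most $1/2$. Le Cam's two-point inequality completes the proof of (i).

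Finally, suppose that $K\ge cn^{T-1}$ along a subsequence. In the first construction we may then take $\beta'-\beta=h/\sqrt{Kn}$ for a fixed small $h\ne0$. The laws of $\sqrt{Kn}(\check\theta-\theta_0)$ in the two mixtures differ by a fixed nonzero translation. They cannot both have centred Gaussian limits along a common subsequence. This proves (ii). $\square$

\paragraph{Proof of Corollaries 1 and 2}
Identity \eqref{tel} does not depend on the choice of the starting function. With $D_1=F$, it gives
\[
|g^F(\theta_0)-F(\omega)|\le C\bar e,\qquad |\E\{g^F(\theta_0)-F(\omega)\}|\le C\sigma^T.
\]
As before, $|\nabla g^F|\le C(1+\bar e)$. The first claim of Corollary 1 follows from Chebyshev's inequality and Theorem 2. In the two models of Theorem 1, the first-year index has the same law. Taking $\beta'-\beta=cn^{-T/2}v$ and using $\phi'>0$ proves the second claim.

For Corollary 2, regard the $j$ subtotals as periods $2,\dots,j+1$, all with regressor $Z_2$, and reveal them one at a time. Conditional independence gives the mean restriction, and Rosenthal's inequality gives (A.2) with a new constant. The rank condition is unchanged. Lemma 5 and the proof of Theorem 2 use only that $Z_t$ is $\F_{t-1}$-measurable and bounded when $\chi_t=1$. They therefore apply with $j+1$ periods and $\tau=1$. $\square$

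\section{Conclusions}

We determined the minimax rate in short autoregressive panels of sums with site effects and unrestricted feedback. Under our moment, rank and curvature conditions, $T$ yearly sums of $n$ measurements determine the coefficients to within order $n^{-T/2}$, and in the worst case no better. Adding sites improves the rate until $K$ reaches $n^{T-1}$. Beyond that point, a survey needs more years, more individuals per visit, or less aggregated records.

The lower bound uses both feedback and the freedom of the individual distribution to change over time. We have not determined the rate when the covariates are strictly exogenous, or when the unity variables are rescaled copies of one fixed distribution. The smallest asymptotic variance attainable for $K=o(n^{T-1})$ also remains open.

\end{document}
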